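\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\bG}{\mathbf G}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }

\title{Adaptive Sampling for Correlation Detection in Sparse \ER Graphs:\\
An $n^{2/3}$ Lower Bound below Otter's Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

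\begin{document}
\maketitle

\begin{abstract}
We ask how much of two unlabeled \ER graphs of constant mean degree $d$ must be inspected to detect a constant edge correlation $\rho$. The sample is collected by neighborhood queries, which may depend arbitrarily on earlier answers from both graphs. Let $\alpha\approx0.338$ be Otter's constant. For $\rho^2<\alpha$ we prove that no design with $o(n^{2/3})$ queries is asymptotically better than guessing, whatever its computing power, and that designs with $o(\log n)$ rounds need $n^{1-o(1)}$ queries. For sufficiently large $d$, we complement these bounds with designs using $n^{1/2+o(1)}$ queries when $\rho^2>\alpha$ and $n^{3/4+\epsilon}$ queries in general. At large constant degree the sample complexity therefore jumps by a power of $n$ at Otter's threshold. The exact exponent below the threshold remains open. The main tools are a two-sided revealment inequality and a pointwise lower bound on the likelihood ratio.
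\end{abstract}

\tableofcontents

\section{Introduction}

Two networks recorded on the same population tend to share edges, even when the identities of the vertices have been lost. Before trying to align them, one wants to know whether any such dependence is present. The standard model for this question is due to Pedarsani and Grossglauser~\cite{PG}.

\begin{definition}[Correlated \ER graphs]
Let $\pi^*$ be a uniform permutation of $[n]$. Two graphs $\bG_1,\bG_2$ on $[n]$, with edge indicators $A,B$, have law $\cG(n,p,\rho)$ if, given $\pi^*$, the pairs $(A_e,B_{\pi^*(e)})$ are independent, and each consists of two Bernoulli$(p)$ variables with correlation $\rho$.
\end{definition}

As in~\cite{BCLSS,WXY}, the hypotheses to be distinguished are:
\begin{itemize}
\item $\cH_0$: the graphs are independent samples of $\cG(n,p)$;
\item $\cH_1$: the pair has law $\cG(n,p,\rho)$.
\end{itemize}
We write $p=d/n$. The correlation $\rho\in(0,1)$ is always fixed, and so is $d>0$ unless stated otherwise.

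Let $a_k$ be the number of unlabeled rooted trees with $k$ edges. Otter~\cite{Otter} proved that
\begin{equation}\label{eq:otter}
a_k\asymp\alpha^{-k}(k+1)^{-3/2},\qquad \alpha\approx0.338 .
\end{equation}
When both graphs are fully observed, detection is possible as soon as $\rho d>1$~\cite{DD,Feng}. For large $d$, the line $\rho^2=\alpha$ is then of no statistical significance, although it is conjectured to be the limit of polynomial-time tests. We show that it becomes a statistical boundary when observations are costly.

\subsection{Graph sampling}

Huang and Yang~\cite{HY} found the sample size needed when one observes a uniformly chosen induced subgraph on $s$ vertices of each graph. Their threshold has $s^2\asymp n\log n/I$, where $I$ is the mutual information of a pair of corresponding edges. At constant degree, a boundary case that their theorem excludes, this expression calls for a sample of linear size. They also list breadth-first, snowball and random-walk sampling among the common designs. This raises the question of how small the sample can be when the statistician chooses the design.

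\begin{definition}[Sampling design]
A \emph{query} names one of the two graphs and a vertex, and returns the list of its neighbors. A \emph{design with budget $m$} makes at most $m$ queries to each graph. Each query may depend on independent randomness and on all earlier answers from both graphs. A design has \emph{$h$ rounds} if it submits its queries in $h$ batches, each chosen before any of its answers is seen.
\end{definition}

One round with budget $s$ reveals the induced subgraphs of~\cite{HY}. Snowball sampling~\cite{Goodman} with $h$ waves queries all vertices within distance $h-1$ of a set of seeds, and has $h$ rounds. The definition also covers random walks, and procedures that guess an alignment from the data and steer both explorations accordingly.

The \emph{transcript} $\cO$ records the randomness, the queries and the answers. Its laws under $\cH_0$ and $\cH_1$ are $\cQ$ and $\cP$. A design \emph{achieves detection} if $\TV(\cP,\cQ)\to1$. If $\TV(\cP,\cQ)\to0$, no test is asymptotically better than guessing.

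\subsection{Main results}

Two samples of size $o(\sqrt n)$ have no vertex in common with high probability, so order $\sqrt n$ queries are always necessary. Beyond this birthday scale the samples do overlap, and an adaptive design can try to locate the overlap and enlarge it. Our main theorem says that this fails below Otter's threshold, up to a polynomially larger budget.

\begin{theorem}[Arbitrary designs]\label{thm:main}
Let $\rho^2<\alpha$, and let $0<d\le n^{1/3}$ be allowed to depend on $n$. If $(d+1)m=o(n^{2/3})$, then every design with budget $m$ has $\TV(\cP,\cQ)=o(1)$.
\end{theorem}

With few rounds, no polynomial saving is possible.

\begin{theorem}[Few rounds]\label{thm:rounds}
Let $\rho^2\le\alpha$ and fix $d$. There is $C=C(d)$ such that, if $C^hm=o(n)$, every design with budget $m$ and $h$ rounds has $\TV(\cP,\cQ)=o(1)$. This holds even if all of $\bG_2$ is revealed in advance.
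\end{theorem}

For comparison, we derive two upper bounds by combining known kinds of tests with suitable designs.

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $\rho\in(0,1)$ and $\epsilon>0$. For every constant $d\ge d_0(\rho,\epsilon)$, detection is achieved
\begin{enumerate}
\item[(i)] with budget $\sqrt n\,(\log n)^{O(1)}$ and $O(\log\log n)$ rounds, provided $\rho^2>\alpha$;
\item[(ii)] with budget $n^{3/4+\epsilon}$ and $O(\log n)$ rounds.
\end{enumerate}
\end{theorem}

Table~\ref{tab:main} collects these results. The lower bounds are unconditional and place no restriction on the test.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Designs & $\rho^2>\alpha$ & $\rho^2<\alpha$\\
\midrule
arbitrary & $n^{1/2+o(1)}$ & $\Omega(n^{2/3})$, and at most $n^{3/4+\epsilon}$\\
$h$ rounds, $\log\log n\ll h\ll\log n$ & $n^{1/2+o(1)}$ & $n^{1-o(1)}$\\
\bottomrule
\end{tabular}
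\caption{The budget needed for detection when $d\ge d_0(\rho,\epsilon)$ is constant.}
\label{tab:main}
\end{table}

\begin{remark}[What is not settled]
We do not determine the exponent for arbitrary designs below the threshold. At $\rho^2=\alpha$, Theorem~\ref{thm:rounds} applies but Theorem~\ref{thm:main} does not.
\end{remark}

\subsection{Related work}

\emph{Information-theoretic results.}
Thresholds under full observation were obtained in~\cite{WXY,DD}. At constant degree, Feng~\cite{Feng} showed that detection is possible exactly when $\rho d>1$ or $\rho^2>\alpha$, apart from boundary cases. That lower bound sums over forests, as we do, but requires a subcritical intersection graph. Our theorems also apply when this graph is supercritical. The closest work on sampling is~\cite{HY}, where the sampled vertices are independent of the graphs.

\emph{Otter's threshold.}
Counting signed trees gives an efficient test when $\rho^2>\alpha$~\cite{MWXY}, and low-degree polynomials fail on sparse graphs when $\rho^2<\alpha$~\cite{DDL}. Ganassali, Massouli\'e and Semerjian~\cite{GMS}, building on~\cite{GLM}, found the same threshold at large degree for a single pair of Galton--Watson trees. Below it, their likelihood ratio has bounded second moment. Proposition~\ref{prop:patch} extends this fact to all pairs of vertices in two adaptively explored forests.

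\emph{Query lower bounds.}
A standard argument for sparse graphs shows that an exploration sees no collisions, and so stops at $\sqrt n$ queries~\cite{GR}. Goldreich~\cite{Goldreich} obtained the exponent $2/3$ for worst-case isomorphism testing of bounded-degree graphs with small components. Those instances are specially constructed and have no noise parameter. Our Lemma~\ref{lem:reveal} adapts the proof of the revealment theorem of Schramm and Steif~\cite[Theorem~1.8]{SS} so as to gain one small factor from each graph.

\subsection{Notation}

We write $(x)_k=x(x-1)\cdots(x-k+1)$, and $x_S=\prod_{i\in S}x_i$ for a family $(x_i)$. A graph $H$ has $|H|$ vertices and $e(H)$ edges. The standardized edge indicators are $\bar A_e=(A_e-p)/\sqrt{p(1-p)}$ and likewise $\bar B_e$. Constants $C$ may change from line to line.

\section{Likelihood ratio of the sampled graphs}

Extra queries cannot decrease $\TV(\cP,\cQ)$, so we assume that exactly $m$ distinct vertices of each graph are queried. A vertex is \emph{discovered} if it has been queried or listed in an answer. Let $Q_i\subseteq D_i$ be the queried and the discovered vertices of $\bG_i$. A pair is \emph{revealed} in $\bG_i$ if it meets $Q_i$, and $G_i$ is the graph on $D_i$ formed by the revealed edges.

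For a permutation $\pi$, let $R_\pi$ be the set of pairs $e$ such that $e$ is revealed in $\bG_1$ and $\pi(e)$ is revealed in $\bG_2$. Given the randomness of the design, a transcript occurs exactly when its revealed entries take the prescribed values. Hence, with $\pi$ uniform,
\begin{equation}\label{eq:Z}
Z:=\frac{d\cP}{d\cQ}=\E_\pi L_\pi,\qquad
L_\pi=\prod_{e\in R_\pi}\bigl(1+\rho\bar A_e\bar B_{\pi(e)}\bigr),\qquad
\TV(\cP,\cQ)=\E_\cQ(1-Z)_+ .
\end{equation}
To prove impossibility it therefore suffices to bound $Z$ from below under the null. We use two expansions of $Z$.

\emph{Expansion over subgraphs.}
For an unlabeled graph $H$ without isolated vertices, let $\phi_H(A)=N_H^{-1/2}\sum_{S\cong H}\bar A_S$, where $S$ runs over the edge sets of the $N_H$ copies of $H$ on $[n]$. A hat means that all unrevealed variables are set to zero. On a multilinear polynomial, this operation is the conditional expectation given $\cO$ under the null. Since $\pi(S)$ is a uniform copy of $S$,
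\begin{equation}\label{eq:fourier}
Z=\sum_H\rho^{e(H)}\hat\phi_H(A)\hat\phi_H(B).
\end{equation}
In the same way,
\begin{equation}\label{eq:rooted}
Z^{uw}:=\E_\pi[L_\pi\mid\pi(u)=w]=\sum_{H\text{ rooted}}\rho^{e(H)}\hat\phi_{H,u}(A)\hat\phi_{H,w}(B).
\end{equation}
Here only the root of $H$ may be isolated, and $\phi_{H,u}$ is the normalized sum over the copies rooted at $u$.

\emph{Expansion over partial matchings.}
Let $\sigma=\{(u,\pi(u)):u\in D_1,\ \pi(u)\in D_2\}$, and let $X=|\sigma\cap(Q_1\times Q_2)|$. Let $n_{11},n_{10},n_{00}$ count the pairs in $R_\pi$ that are edges in both graphs, in exactly one, and in neither. These numbers depend on $\pi$ only through $\sigma$, and
\begin{equation}\label{eq:count}
n_{11}+n_{10}+n_{00}=\binom X2+X(n-X)+(m-X)^2=\binom X2+Xn+m^2-2mX .
\end{equation}
Summing over all partial matchings $\sigma$ between $D_1$ and $D_2$ gives
\begin{equation}\label{eq:match}
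Z=\sum_\sigma\frac{(n-|D_2|)_{|D_1|-|\sigma|}}{(n)_{|D_1|}}
\Bigl(1-\rho+\frac\rho p\Bigr)^{n_{11}}(1-\rho)^{n_{10}}\Bigl(1-\rho+\frac\rho{1-p}\Bigr)^{n_{00}} .
\end{equation}
The term $\sigma=\emptyset$ alone gives $Z\ge1-|D_1||D_2|/n$. As $\E_\cQ|D_i|\le(d+1)m$, this proves the birthday bound: $\TV(\cP,\cQ)=o(1)$ for every $\rho$ if $m=o(\sqrt n)$.

The terms of~\eqref{eq:match} are nonnegative, so inconvenient ones can be dropped. The expansions~\eqref{eq:fourier} and~\eqref{eq:rooted} will control the terms that we keep.

\section{Information-theoretic lower bounds}

\subsection{A two-sided revealment inequality}

Let $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ be finitely many independent, finitely valued random variables with mean zero and variance one. An adaptive randomized algorithm examines some of them, in any order, and produces a transcript $\cO$. A set of indices is \emph{touched} if it contains an examined index.

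\begin{lemma}\label{lem:reveal}
Let $k\ge1$. Let $\mathcal S_1,\dots,\mathcal S_r$ be disjoint nonempty families of $k$-subsets of $I$, and let $\mathcal T_1,\dots,\mathcal T_r$ be such families in $J$. Put
\[
f_a=|\mathcal S_a|^{-1/2}\sum_{S\in\mathcal S_a}x_S,\qquad
f'_a=|\mathcal T_a|^{-1/2}\sum_{T\in\mathcal T_a}y_T,\qquad
F=\sum_{a=1}^rf_af'_a .
\]
If the fractions $\delta_a$ and $\delta'_a$ of touched sets in $\mathcal S_a$ and $\mathcal T_a$ are nonrandom, then
\[
\E\bigl[\E[F\mid\cO]^2\bigr]\le\sum_{a=1}^r\delta_a\delta'_a .
\]
\end{lemma}

\begin{proof}
Given $\cO$, the unexamined variables keep their joint law. Substitute the examined values and write $F=\sum c_{S,T}x_Sy_T$, over untouched sets of size at most $k$. Then $\E[F\mid\cO]=c_{\emptyset,\emptyset}$, and
\begin{equation}\label{eq:ie}
c_{\emptyset,\emptyset}^2\le\sum_{|S|<k,\,|T|<k}c_{S,T}^2
=\Bigl(\sum_{S,T}-\sum_{S,T:\,|S|=k}-\sum_{S,T:\,|T|=k}+\sum_{|S|=|T|=k}\Bigr)c_{S,T}^2 .
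\end{equation}
The first sum on the right is $\E[F^2\mid\cO]$, with mean $r$. For an untouched $S\in\mathcal S_a$, the coefficient of $x_S$ in $F$ is $|\mathcal S_a|^{-1/2}f'_a$. The second sum is therefore $\sum_a(1-\delta_a)\E[(f'_a)^2\mid\cO]$. Its mean is $\sum_a(1-\delta_a)$, because $\delta_a$ is nonrandom. Similarly, the third sum has mean $\sum_a(1-\delta'_a)$. The fourth equals $\sum_a(1-\delta_a)(1-\delta'_a)$. Now take expectations in~\eqref{eq:ie}.
\end{proof}

The hypothesis suits neighborhood queries. The number of copies of a graph that meet $m$ queried vertices does not depend on which vertices were chosen.

\subsection{Patches and lower bound analysis for arbitrary designs}

We first study an exploration without collisions.

\begin{definition}[Forest exploration]\label{def:forest}
Fix $\lambda>0$ and $q_1,q_2\in(0,1]$. Two forests $F_1,F_2$ are initially empty. At each step an algorithm selects a forest, and in it either an open vertex or a newly created root. The selected vertex becomes \emph{closed} and receives an independent $\Poi(\lambda)$ number of \emph{open} children. Each vertex of $F_i$ is independently \emph{marked} with probability $q_i$ when it is created. The algorithm sees both forests and their marks, may use private randomness, and closes exactly $m$ vertices in each forest.
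\end{definition}

\begin{definition}[Patch]
A \emph{patch} $\gamma$ is a graph isomorphism from a nonempty subtree of $F_1$ to a subtree of $F_2$, viewed as a set of vertex pairs. It need not respect roots. Let $X(\gamma)$ count its pairs in which both vertices are closed. For a vertex $u$ of either subtree, let $\partial_\gamma(u)$ count the forest edges at $u$ that leave the subtree. Put
\begin{gather*}
b(\gamma)=\sum_{(u,w)\in\gamma}\bigl[\one_{\{w\text{ closed}\}}\partial_\gamma(u)+\one_{\{u\text{ closed}\}}\partial_\gamma(w)\bigr],\\
\omega(\gamma)=(\rho/\lambda)^{|\gamma|-1}e^{\rho\lambda X(\gamma)}(1-\rho)^{b(\gamma)} .
\end{gather*}
\end{definition}

A patch is a candidate for one connected piece of the overlap between the samples. Define
\[
W_{uw}=\sum_{\gamma\ni(u,w)}\omega(\gamma),\qquad
Y=\sum_\gamma\omega(\gamma)-|F_1||F_2|+\rho\lambda m^2 .
\]
The quantity $W_{uw}$ is the local evidence that $u$ corresponds to $w$. The next proposition says that no strategy can make this evidence large on average. It is the only step in the proof of Theorem~\ref{thm:main} that uses $\rho^2<\alpha$.

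\begin{proposition}\label{prop:patch}
Let $\rho^2<\alpha$ and $M\ge m$, and let $\cE=\{|F_1|,|F_2|\le M\}$. There is $C$, depending only on $\rho$, such that every forest exploration satisfies
\[
\E[\one_\cE Y^2]\le Cm^2,\qquad
\E\Bigl[\one_\cE\sum_{u,w\text{ both marked}}W_{uw}^2\Bigr]\le Cq_1q_2M^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:patch}.

We now generate the null transcript of a design from a forest exploration. Take $\lambda=-n\log(1-p)$ and give each forest vertex a \emph{label} in $[n]$, as follows. When the design queries $v$ in $\bG_i$, close the earliest vertex of $F_i$ with label $v$, first creating a root with this label if there is none. Give its children independent uniform labels. Report the edges at $v$ that are already known, together with an edge to each child's label that is different from $v$ and not yet queried. Each previously unrevealed pair at $v$ is then an edge independently with probability $1-e^{-\lambda/n}=p$. So the transcript has law $\cQ$.

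Call a forest vertex \emph{clean} if no other vertex of its forest has the same label, and \emph{dirty} otherwise. The construction has the following properties.
\begin{itemize}
\item Both $|D_i|$ and $e(G_i)$ are at most $|F_i|$.
\item A clean vertex is closed exactly when its label is queried. The degree of that label in $G_i$ is at most the degree of the vertex in $F_i$.
\item A forest edge between clean vertices gives an edge of $G_i$.
\end{itemize}
The design sees collisions and may concentrate its effort near them. The marks in Proposition~\ref{prop:patch} let us bound the effect.

\begin{lemma}\label{lem:dirty}
If $\rho^2<\alpha$ and $m\le M\le n/2$, then, with $C=C(\rho)$,
\[
\E\Bigl[\one_\cE\sum_{u\text{ or }w\text{ dirty}}W_{uw}\Bigr]\le\frac{CM^3}{n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dirty}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $M=o(n^{2/3})$ with $M/((d+1)m)\to\infty$. Since $\lambda\sim d$, we have $\lambda m\le M$ for large $n$, and $\lambda M/n=o(1)$. Each forest has at most $m$ roots and $\Poi(\lambda m)$ other vertices, so $\cE$ has probability $1-o(1)$. We work on $\cE$.

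\emph{Step 1: keeping only clean patches.}
Let $\Gamma$ be a possibly empty collection of patches that use only clean vertices and are pairwise disjoint in each forest. Through the labels, $\Gamma$ gives a partial matching $\sigma$ between $D_1$ and $D_2$, and a choice of $|\sigma|-|\Gamma|$ of its common edges. These data determine $\Gamma$. Expand $(1-\rho+\rho/p)^{n_{11}}$ in~\eqref{eq:match}, and keep the term that takes $\rho/p$ on exactly the chosen edges. Distinct collections give distinct terms. We bound the four factors of such a term.

First, the probability of $\sigma$ is at least
\[
n^{-|\sigma|}\prod_{0\le i<|D_1|}\Bigl(1-\frac{|D_2|}{n-i}\Bigr)
\ge n^{-|\sigma|}\exp\Bigl(-\frac{|F_1||F_2|}n-\frac{CM^3}{n^2}\Bigr).
\]
Second, $p\le\lambda/n$, so the chosen edges contribute at least $(\rho n/\lambda)^{|\sigma|-|\Gamma|}$.

Third, every other pair of $R_\pi$ that is an edge in at least one graph contributes $1-\rho$. Suppose such a pair is an edge of $G_1$. Its image has a queried endpoint $w$, so it is an unchosen edge at some $u$ with $(u,w)\in\sigma$ and $w$ closed. There are at most $\partial_\gamma(u)$ such edges at $u$, where $\gamma$ is the patch containing $(u,w)$. The case of $G_2$ is symmetric. These pairs therefore contribute at least $\prod_{\gamma\in\Gamma}(1-\rho)^{b(\gamma)}$.

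Fourth, convexity gives $1-\rho+\rho/(1-p)=1-\rho+\rho e^{\lambda/n}\ge e^{\rho\lambda/n}$. We have $n_{11}+n_{10}\le2M$ and $X=\sum_{\gamma\in\Gamma}X(\gamma)\le|\sigma|$. By~\eqref{eq:count}, the last factor is at least
\[
\exp\Bigl(\rho\lambda X+\frac{\rho\lambda m^2}n-\frac{2M|\sigma|}n-\frac{2\lambda M}n\Bigr).
\]
Set $z_\gamma=n^{-1}\omega(\gamma)e^{-2M|\gamma|/n}$ for clean patches and $z_\gamma=0$ for the others. Multiplying the four bounds and summing gives
\begin{equation}\label{eq:polymer}
Z\ge\exp\Bigl(-\frac{|F_1||F_2|-\rho\lambda m^2}{n}-o(1)\Bigr)\sum_\Gamma\prod_{\gamma\in\Gamma}z_\gamma .
\end{equation}

\emph{Step 2: removing disjointness.}
Take an independent $\Poi(z_\gamma)$ number of copies of each patch. The probability that no two of the copies share a vertex equals $e^{-\sum_\gamma z_\gamma}\sum_\Gamma\prod_{\gamma\in\Gamma}z_\gamma$. The expected number of pairs of copies that do share a vertex is at most
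\[
\frac1{n^2}\Bigl[\sum_u\Bigl(\sum_wW_{uw}\Bigr)^2+\sum_w\Bigl(\sum_uW_{uw}\Bigr)^2\Bigr]
\le\Delta_1:=\frac{2M}{n^2}\sum_{u,w}W_{uw}^2 .
\]
Thus the sum in~\eqref{eq:polymer} is at least $(1-\Delta_1)_+e^{\sum_\gamma z_\gamma}$. Since $\sum_\gamma|\gamma|\omega(\gamma)=\sum_{u,w}W_{uw}$, we also have
\[
\sum_\gamma z_\gamma\ge\frac1n\sum_\gamma\omega(\gamma)-\Delta_2,\qquad
\Delta_2:=\frac{2M}{n^2}\sum_{u,w}W_{uw}+\frac1n\sum_{u\text{ or }w\text{ dirty}}W_{uw}.
\]
Consequently,
\[
Z\ge(1-\Delta_1)_+\exp\bigl(Y/n-\Delta_2-o(1)\bigr).
\]

\emph{Step 3: the error terms.}
Apply Proposition~\ref{prop:patch} with $q_1=q_2=1$, the inequality $W\le1+W^2$, and Lemma~\ref{lem:dirty}. They give
\[
\E\bigl[\one_\cE(\Delta_1+\Delta_2+|Y|/n)\bigr]\le C\bigl(M^3/n^2+m/n\bigr)=o(1).
\]
Hence $(1-Z)_+\to0$ in probability under $\cQ$, and~\eqref{eq:Z} finishes the proof.
\end{proof}

\subsection{Few rounds: lower bound analysis via forests}

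In this subsection $\bG_2$ is fully revealed. Equations~\eqref{eq:Z} and~\eqref{eq:fourier} remain valid. A \emph{seed} is a queried vertex of $\bG_1$ that was undiscovered at the start of its round. Both hypotheses are invariant under relabeling $\bG_1$, so the undiscovered vertices are exchangeable given the past. We may therefore assume that the seeds of each round are the undiscovered vertices with the smallest labels.

Let $\Lambda$ be the part of~\eqref{eq:fourier} in which $H$ is a forest, including the empty forest.

\begin{proposition}\label{prop:cycles}
There is $C=C(d)\ge2$ with the following property. For every $\rho\in(0,1)$, every such design with $h$ rounds, and every $M\ge m$ with $C^hM\le n/4$,
\[
\E_\cQ\bigl[\one_{\{|D_1|\le M\}}|Z-\Lambda|\bigr]\le2C^hM/n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cycles}.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
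Choose $M$ with $M/m\to\infty$ and $C^hM=o(n)$. Then $|D_1|\le M$ with high probability, so $Z-\Lambda\to0$ in probability. It remains to show that $\Lambda\to1$.

Let $r_k$ be the number of unlabeled forests with $k$ edges and no isolated vertex. By~\eqref{eq:otter} and $\rho^2\le\alpha$,
\[
\sum_kr_k\rho^{2k}\le\prod_{j\ge1}(1-\alpha^j)^{-a_j}<\infty .
\]
The touched fraction of the copies of such a forest in $\bG_1$ is nonrandom and at most $2km/n$. Apply Lemma~\ref{lem:reveal} to each $k\le K$. For the terms with $k>K$, use orthonormality and the fact that conditional expectation contracts $L^2$. This gives
\[
\|\Lambda-1\|_{L^2(\cQ)}\le\sum_{k=1}^K\rho^k\sqrt{2kr_km/n}+\Bigl(\sum_{k>K}r_k\rho^{2k}\Bigr)^{1/2}.
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Information-theoretic upper bounds}

Throughout this section $d$ is a large constant, and in particular $\rho d\ge4$. A design stops if its next round would exceed the budget.

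\subsection{Detection via tree tests above the threshold}

Let $\mathbb Q_h$ be the law of two independent unlabeled $\Poi(d)$ Galton--Watson trees of depth $h$. Define $\mathbb P_h$ recursively from $\mathbb P_0=\mathbb Q_0$. The two roots have $\Poi(\rho d)$ pairs of children, which carry independent samples of $\mathbb P_{h-1}$. Each root also has an independent $\Poi((1-\rho)d)$ number of children that carry independent Galton--Watson trees.

We use the following result~\cite[Theorem~3 in the arXiv version]{GMS}. If $\rho^2>\alpha$ and $d$ is large enough in terms of $\rho$, there are events $S_h$ with
\begin{equation}\label{eq:gms}
\mathbb Q_h(S_h)\to0,\qquad\liminf_{h\to\infty}\mathbb P_h(S_h)>0 .
\end{equation}
Recursive amplification, an idea found in~\cite{GLM}, gives the next lemma. Its proof is in Appendix~\ref{app:amplify}.

\begin{lemma}\label{lem:amplify}
If~\eqref{eq:gms} holds and $\rho d\ge4$, there are $h=O(\log\log n)$ and an event $S$ with $\mathbb Q_h(S)\le n^{-2}$ and $\mathbb P_h(S)\ge0.8$.
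\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
In each graph run $h$ waves from $s=\lceil\sqrt n\log n\rceil$ uniform seeds. The expected number of queries is at most $sd^h$, so the budget $sd^h\log n=\sqrt n(\log n)^{O(1)}$ suffices with high probability. Form the depth-$h$ breadth-first tree of each seed separately. Reject $\cH_0$ if some pair of trees, one from each graph and each with at most $n^{1/3}$ vertices, belongs to $S$.

When $k$ vertices have been found, the next offspring number is $\Bin(n-k,p)$. It equals $j$ with probability at most $e^{p(k+j)}e^{-d}d^j/j!$. A tree $t$ with $|t|\le n^{1/3}$ is therefore at most $e^{p|t|^2}\le2$ times as likely as under the Galton--Watson law. The type I error is at most $4s^2n^{-2}=o(1)$.

Under $\cH_1$, the number of seeds mapped by $\pi^*$ to seeds is hypergeometric with mean at least $\log^2n$. With high probability there are $\lceil\log n\rceil$ of them. Explore the union of the two aligned graphs to depth $h$ from these vertices, recording which graphs contain each edge. With high probability this finds at most $k=(\log n)^{O(1)}$ vertices. Excluding collisions and replacing the offspring numbers by Poisson variables costs $O(k^2/n)$ in total variation. The pairs of trees are thus within $o(1)$ of independent samples of $\mathbb P_h$. The type II error is at most $0.2^{\log n}+o(1)$.
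\end{proof}

\subsection{Detection via common cycles for any correlation}

The test looks for a common subgraph that is too dense to occur by chance, in the spirit of~\cite{BCLSS,DD}. The design uses large degrees to decide where to look.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
It suffices to obtain the budget $2s$ with $s=\lceil n^{3/4+2\epsilon}\rceil$, for every $\epsilon<1/20$. Put
\[
\ell=\log_dn,\qquad h=\lfloor(\tfrac12+1.1\epsilon)\ell\rfloor,\qquad
j=\lceil n^{2\epsilon}\rceil,\qquad
k=\Bigl\lceil\frac{(\frac12+2\epsilon)\log n}{\log\log n}\Bigr\rceil .
\]
Then $c^k/k!=n^{-1/2-2\epsilon+o(1)}$ for every constant $c>0$. Query $s$ uniform vertices in each graph, and run $h$ waves from those of degree at least $k$. The expected number of further queries is at most $sn^{-1/2-2\epsilon+o(1)}d^h=o(s)$. Reject $\cH_0$ if $G_1$ and $G_2$ both contain a copy of some connected graph $H$ with
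\[
e(H)=|H|-1+j\le(1-1.5\epsilon)\ell j .
\]

By choosing a spanning tree first, the number of such $H$ is at most $\sum_{v\le\ell j}4^v\binom{v^2}j\le n^{(2.5\epsilon+o(1))j}$ when $d$ is large. Under $\cH_0$, each appears in both graphs with probability at most $(n^{|H|}p^{e(H)})^2\le n^{2-3\epsilon j}$. So the type I error is $o(1)$.

Under $\cH_1$, the intersection of the aligned graphs is an \ER graph of mean degree $\rho d+o(1)$. All claims in this paragraph concern that graph and hold with high probability. The set $U$ of vertices sampled in both graphs in the first round has size $(1+o(1))n^{1/2+4\epsilon}$, so some $u\in U$ has exactly $k$ neighbors outside $U$. Explore from $u$ to level $h-1$, avoiding the rest of $U$. By Chernoff bounds and $k\to\infty$, each later level is between $\rho d/2$ and $2d$ times as large as the preceding one. For large $d$, levels $0,\dots,\lfloor1.9\epsilon\ell\rfloor$ contain at most $j$ vertices in total, and level $h-1$ contains at least $n^{1/2+\epsilon}$. The pairs inside that level are still unexposed, and at least $j$ of them are edges.

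Take $j$ such edges together with the tree paths from their endpoints to $u$. Every vertex of this subgraph is queried in both graphs. It has at most $2j$ vertices in each level, and hence at most $2j+(1-1.6\epsilon)\ell j$ edges. So the test rejects.
\end{proof}

\section{Discussion}

\emph{Otter's constant as a statistical boundary.}
Under full observation, cycles in the intersection graph make detection possible far below Otter's threshold. The samples in Theorems~\ref{thm:main} and~\ref{thm:rounds} are too small or too shallow to exploit these cycles. Their likelihood ratios are governed by trees, and Lemma~\ref{lem:reveal} shows that adaptivity costs only a polynomial factor in the size of the tree.

\emph{The exact exponent.}
Two samples of size $m$ share about $m^2/n$ vertices. About $m^3/n^2$ of these are involved in collisions, and our proof discards them. This is the source of the exponent $2/3$. Heuristically, a common cycle requires an overlap of size $\sqrt n$. We therefore conjecture that the exponent for $\rho^2<\alpha$ tends to $3/4$ as $d\to\infty$.

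\emph{Rounds.}
For large constant $d$ and $\rho^2\le\alpha$, Theorems~\ref{thm:rounds} and~\ref{thm:upper}(ii) show that order $\log n$ rounds are necessary and sufficient for a polynomial saving. Above the threshold, $O(\log\log n)$ rounds already attain the birthday exponent.

\appendix

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:patch}}\label{app:patch}

Fix the private randomness and the parameters $m,M,\lambda,q_1,q_2$. We run the exploration inside much larger graphs, apply Lemma~\ref{lem:reveal} there, and let their size $N$ tend to infinity.

\emph{Step 1: embedding.}
Take two independent graphs $\cG(N,\lambda/N)$. Give each vertex $u$ of the first an independent variable $g_u$, equal to $\pm q_1^{-1/2}$ with probability $q_1/2$ each and to $0$ otherwise. Define $g'_w$ in the second graph in the same way, using $q_2$.

To create a root, take an undiscovered vertex. To close a vertex, query it, and regard its newly discovered neighbors as its children. Examine the variable $g$ or $g'$ of each new vertex, and mark the vertex if the value is nonzero. Abort if a new edge leads to a discovered vertex, or if more than $M$ vertex variables would be examined in one graph.

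After finishing or aborting, examine further vertex variables until exactly $M$ are examined in each graph. Then query further vertices among these until exactly $m$ are queried. No step uses the signs of $g$ and $g'$.

The event $\cE$ consists of finitely many outcomes of the forest exploration. As $N\to\infty$, the probability of producing a given one without aborting tends to its probability in Definition~\ref{def:forest}.

\emph{Step 2: patch sums as limits.}
Fix such an outcome, so that $G_i=F_i$, and use~\eqref{eq:match} with $(N,\lambda/N)$ in place of $(n,p)$. Regard $\rho$ as a complex variable. The following estimates are uniform on bounded sets of $\rho$.

The empty matching contributes $1+(\rho\lambda m^2-|F_1||F_2|)/N+O(N^{-2})$. For any other $\sigma$, the common edges form a forest on its pairs, say with $c$ components. Then $n_{11}=|\sigma|-c$, and the contribution is $O(N^{-c})$. If $c=1$, then $\sigma$ is a patch. In that case $n_{10}=b(\sigma)$, because no further forest edge joins two vertices of a subtree. By~\eqref{eq:count}, the contribution is $\omega(\sigma)/N+O(N^{-2})$. For $u\in F_1$ and $w\in F_2$, the quantity $Z^{uw}$ is $N$ times the sum over $\sigma\ni(u,w)$. Therefore
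\[
N(Z-1)\to Y,\qquad Z^{uw}\to W_{uw}.
\]
The limits are entire functions, which we write as $Y=\sum_{k\ge1}\rho^kY_k$ and $W_{uw}=\sum_{k\ge0}\rho^kW_{uw,k}$. The Taylor coefficients converge as well.

\emph{Step 3: only trees survive.}
Let $H$ have $v$ vertices, $k$ edges and $c$ components, and put $j=k-v+c\ge0$. Consider a copy $S$ of $H$ made of revealed pairs, with $a$ edges of $F_1$ and $t$ undiscovered vertices. Choose one edge of $S$ at each undiscovered vertex. Its other endpoint is queried, so these $t$ edges and the $a$ forest edges form an acyclic subgraph of $S$. Hence $a+t\le v-c=k-j$.

There are $O(N^t)$ such copies, and each has $|\bar A_S|=O(N^{a-k/2})$. Their sum is $O(N^{k/2-j})$, and the same holds in the second graph. Since $N_H\asymp N^v$,
\[
\hat\phi_H(A)\hat\phi_H(B)=O(N^{k-2j-v})=O(N^{-c-j}).
\]
For $H$ rooted at a discovered vertex there are of order $N^{v-1}$ copies, and the bound becomes $O(N^{1-c-j})$. Comparing with~\eqref{eq:fourier} and~\eqref{eq:rooted}, we obtain
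\begin{equation}\label{eq:limits}
Y_k=\lim_{N\to\infty}N\Psi_k,\qquad W_{uw,k}=\lim_{N\to\infty}\Psi_k(u,w).
\end{equation}
Here $\Psi_k=\sum_T\hat\phi_T(A)\hat\phi_T(B)$ is summed over trees with $k$ edges, and $\Psi_k(u,w)=\sum_\tau\hat\phi_{\tau,u}(A)\hat\phi_{\tau,w}(B)$ over rooted trees with $k$ edges.

\emph{Step 4: moment bounds.}
The touched fraction of the copies of a tree with $k\ge1$ edges is nonrandom and at most $(k+1)m/N$. Lemma~\ref{lem:reveal} gives
\begin{equation}\label{eq:unrootedbound}
\E(N\Psi_k)^2\le a_k(k+1)^2m^2 .
\end{equation}
For a rooted tree $\tau$ with $k\ge0$ edges, use the family whose members consist of the $k$ edge variables of a copy and the vertex variable of its root. Its normalized sum in the first graph is $N^{-1/2}\sum_ug_u\phi_{\tau,u}(A)$. The $m$ queried vertices lie among the $M$ examined ones, so the touched fraction is nonrandom and at most $(k+1)M/N$. Lemma~\ref{lem:reveal} gives
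\[
\E\Bigl(\sum_{u,w\text{ examined}}g_ug'_w\Psi_k(u,w)\Bigr)^2\le a_k(k+1)^2M^2 .
\]
Averaging over the unused signs removes the cross terms, so
\begin{equation}\label{eq:rootedbound}
\E\sum_{u,w\text{ examined and marked}}\Psi_k(u,w)^2\le q_1q_2a_k(k+1)^2M^2 .
\end{equation}
Restrict~\eqref{eq:unrootedbound} and~\eqref{eq:rootedbound} to runs that do not abort and to forest vertices, and let $N\to\infty$. By~\eqref{eq:limits}, the same bounds hold on $\cE$ for $Y_k$ and $W_{uw,k}$. Minkowski's inequality now proves the proposition with
\[
C=\Bigl(\sum_{k\ge0}\rho^k(k+1)\sqrt{a_k}\Bigr)^2,
\]
which is finite by~\eqref{eq:otter}. \qed

\subsection{Proof of Proposition~\ref{prop:cycles}}\label{app:cycles}

\emph{Step 1: reduction to graphs without leaves.}
Given $\pi$, put $x_e=\rho\bar A_e\bar B_{\pi(e)}$ and $y_e=x_e/(1+x_e)$. For an edge set $K$, let
\[
\mu(K)=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\one_{\{K'\text{ contains a cycle}\}} .
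\]
Then $|\mu(K)|\le2^{e(K)}$. Also $\mu(K)=0$ if $K$ is empty or has a vertex of degree one, since adding or removing a pendant edge does not affect the indicator. By M\"obius inversion,
\[
\sum_{S\subseteq R_\pi:\ S\text{ contains a cycle}}x_S=L_\pi\sum_{K\subseteq R_\pi}\mu(K)y_K .
\]
The average of the left side over $\pi$ is $Z-\Lambda$. Changing measure by $L_\pi$ gives
\begin{equation}\label{eq:Ksum}
\E_\cQ\bigl[\one_{\{|D_1|\le M\}}|Z-\Lambda|\bigr]
\le\E_{\cH_1}\Bigl[\one_{\{|D_1|\le M\}}\sum_K\prod_{e\in K}2|y_e|\Bigr].
\end{equation}
On the right $\pi=\pi^*$, and $K$ ranges over nonempty sets of pairs revealed in $\bG_1$ with no vertex of degree one. Given $\pi^*$, different pairs are independent under $\cH_1$, and $\E_{\cH_1}|y_e|=\E_{\cH_0}|x_e|\le4p$. Thus both $2|y_e|$ and $A_e(1+2|y_e|)$ have mean at most $\beta:=9p$.

\emph{Step 2: connecting $K$ to the seeds.}
If $|D_1|\le M$, all seeds lie in $[M]$. Give every other queried vertex a parent, namely a neighbor queried in an earlier round. Every ancestral line has at most $h$ vertices. Let $T$ be the rooted forest formed by the queried vertices of $K$ and their ancestors. Say it has $r\ge1$ roots and $t\le M$ vertices.

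Put $J=K\setminus E(T)$. Each edge of $J$ meets $V(T)$, and no vertex outside $V(T)$ has $J$-degree one. Let $z(J)$ be the sum of the $J$-degrees over $V(T)$. We claim that
\begin{equation}\label{eq:z}
z(J)\ge k:=\max\{2r,\lceil t/h\rceil\}.
\end{equation}
A childless vertex of $T$ belongs to $K$ and has $T$-degree at most one, so its $J$-degree is positive. There are at least $t/h$ childless vertices. Next, each tree of $T$ contains some number $v\ge1$ of vertices of $K$. Their $K$-degrees sum to at least $2v$, of which the edges of $T$ account for at most $2v-2$. This proves~\eqref{eq:z}.

The set $K$ is determined by $J$ and $K\cap E(T)$, and $A_e=1$ on $E(T)$. Summing over the possible sets $K\cap E(T)$ shows that~\eqref{eq:Ksum} is at most
\[
\sum_T\beta^{t-r}\sum_J\beta^{e(J)},
\]
where $T$ and $J$ now range over all deterministic choices with the stated properties.

\emph{Step 3: counting.}
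Constants in this step depend only on $d$. For given $r$ and $t$, the forests have total weight at most
\[
\binom Mr\binom n{t-r}t^{t-r}\beta^{t-r}\le\frac{M^r}{r!}C^t .
\]
For a fixed $T$ and $\theta>0$, the inequality $e^x-x\le e^{x^2}$ gives
\[
\sum_J\beta^{e(J)}\theta^{z(J)}\le(1+\beta\theta^2)^{t^2}\bigl[(1+\beta\theta)^t-\beta\theta t\bigr]^n\le e^{C\theta^2t^2/n}.
\]
Take $\theta=\sqrt{kn}/t$, which is at least one because $t^2\le hkM\le kn$. By~\eqref{eq:z} and $t\le hk$,
\[
\sum_J\beta^{e(J)}\le e^{Ck}\theta^{-k}\le e^{Ck}(h^2k/n)^{k/2}.
\]
Since $2r\le k\le2M$, we have $M^rk^{k/2}/r!=(k^r/r!)M^rk^{k/2-r}\le e^k(2M)^{k/2}$. Each $k\ge2$ arises from at most $hk^2$ pairs $(r,t)$. After enlarging $C$, the total is therefore at most
\[
\sum_{k\ge2}(C^hM/n)^{k/2}\le2C^hM/n .
\]
This proves the proposition. \qed

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:dirty}}\label{app:dirty}

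By symmetry it suffices to treat dirty vertices of $F_1$. Such a vertex is either a \emph{repeat}, whose label was used earlier, or an \emph{original}, which is the first to carry a label that is used again. Take $q_1=2M/n$ and $q_2=1$. We describe two ways for the algorithm to draw the labels from the marks and its private randomness. Both give the joint law of forests and labels specified in Section~3.2. On $\cE$, the first makes all repeats marked and the second makes all originals marked.

Both use the same device. To sample an event of conditional probability $q'\le q_1$ at a new vertex, declare that it occurs with probability $q'/q_1$ if the vertex is marked, and never otherwise. Then draw the remaining details from their conditional law.

In the first method, labels are drawn one at a time as vertices are created. Among the first $M$ vertices, each is a repeat with conditional probability at most $M/n$. So the device applies.

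In the second method, let $\xi_1,\xi_2,\dots$ be the labels of the successive children in $F_1$. Whenever a label is first used, by a root or by a child, draw at once all its later occurrences among $\xi_1,\dots,\xi_M$. This information is not passed to the design. The undetermined entries remain independent and uniform on the unused labels. While the forest has at most $M$ vertices, at least $n/2$ labels are unused. So a new label recurs among these entries with conditional probability at most $2M/n$, and the device applies again.

Each method is a forest exploration in the sense of Definition~\ref{def:forest}. The expected number of marks among the first $M$ vertices of $F_1$ is at most $q_1M$. Proposition~\ref{prop:patch} gives, for either method,
\[
\E\Bigl[\one_\cE\sum_{u\text{ marked}}\sum_w(1+W_{uw}^2)\Bigr]\le Cq_1M^2 .
\]
Use $W\le1+W^2$ and add the bounds for repeats and originals. \qed

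\subsection{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

Let $S$ be an event at depth $h$ and let $j\in\{1,2\}$. Define $S^{(j)}$ at depth $h+1$ to be the event that $j$ distinct children of one root can be paired with $j$ distinct children of the other so that each pair of subtrees lies in $S$. The factorial moments of the Poisson law and the definition of $\mathbb P_{h+1}$ give
\[
\mathbb Q_{h+1}(S^{(j)})\le\bigl(d^2\mathbb Q_h(S)\bigr)^j,\qquad
\mathbb P_{h+1}(S^{(j)})\ge\Pr\bigl[\Poi(4\mathbb P_h(S))\ge j\bigr].
\]
From any $c>0$, iteration of $c\mapsto1-e^{-4c}$ exceeds $0.8$ after a number of steps depending only on $c$. Apply the case $j=1$ that many times to an event from~\eqref{eq:gms} of sufficiently large constant depth. The resulting event has $\mathbb P\ge0.8$ and $d^4\mathbb Q\le1/2$.

Now use $j=2$. The bound $\mathbb P\ge0.8$ is preserved because $1-4.2e^{-3.2}>0.8$, and the bound on $d^4\mathbb Q$ is squared at each step. After $\lceil\log_2(2\log_2n)\rceil$ steps we have $\mathbb Q\le n^{-2}$. \qed

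\end{document}
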